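\documentclass{amsart}
\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Vin}[1]{\mathcal{V}_{\cdot\to #1}}

\begin{document}

\title[A lower threshold for an inhibitory network]{An inhibitory neuronal network with bounded rates: a lower threshold for ergodicity and perfect simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider an infinite network of inhibitory neurons which are reset when they spike, with spiking rates in an interval $[\beta_*,\beta^*]\subset(0,\infty)$. Goncalves obtained ergodicity and perfect simulation when $\delta=\beta_*/(\beta^*-\beta_*)$ exceeds the critical value $\delta_c$ for extinction of the clan of ancestors. We lower this threshold, with no condition on the size of the weights, on the speed of the drifts or on the reset laws. For nearest-neighbor interactions on $\Z$, where $\delta_c\ge 1/4$, the network is exponentially ergodic for all $\delta>(\sqrt2-1)/2\approx0.207$. On any graph with at most $\Delta$ inputs per neuron, it is ergodic for $\delta>\delta_c/(1+2\sqrt{\delta_c})$. In particular $\delta\ge\sqrt\Delta/2$ suffices, where the earlier condition was $\delta>\Delta$. An example on a tree shows that the bound $\sqrt\Delta/2$ is optimal up to a factor $\sqrt2+o(1)$ as $\Delta\to\infty$. Under each of our ergodicity conditions, an algorithm which stops almost surely samples the stationary state of any finite set of neurons exactly.
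\end{abstract}

\maketitle

\section{Introduction}

In the network of Goncalves \cite{Gon}, which goes back to Cottrell \cite{Cot}, each neuron carries a state of inhibition that decays with time and determines its spiking rate. A spike resets the neuron that emits it and raises the inhibition of its neighbors. Suppose that there are infinitely many neurons and that all rates lie in $[\beta_*,\beta^*]\subset(0,\infty)$. We ask for which values of
\[
\delta=\frac{\beta_*}{\beta^*-\beta_*}
\]
the network must forget its initial condition, whatever its other parameters.

The answer in \cite{Gon} comes from the clan of ancestors, the set of neurons whose past has to be explored in order to compute the present state of a given one. For nearest-neighbor interactions on $\Z$, the main theorem of \cite{Gon}, which uses the contour method of Ferrari et al.\ \cite{FGGL}, gives a critical value $0<\delta_c\le1$. The clan dies out above $\delta_c$, which yields ergodicity and perfect simulation, and it can survive below $\delta_c$. For a general graph with at most $\Delta$ inputs per neuron, the condition of \cite[Proposition 7]{Gon} reads $\delta>\Delta$. Goncalves and Gresland \cite{GG} carried the threshold $\delta_c$ over to Hawkes processes with memory of variable length, and Goncalves and Mauffret \cite{GM} recently treated these processes on $\Z$ for $\delta>1$. The criteria of Galves and L\"ocherbach \cite{GL} and of Hodara and L\"ocherbach \cite{HoL} are of another kind, since they involve Lipschitz rates and the size of the weights. We know of no earlier condition on $\delta$ alone that goes below $\delta_c$.

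The exploration of the clan distinguishes the sure spikes, which occur at rate $\beta_*$, from the others. A neuron which receives a spike cannot make this distinction, so the sure spikes act as a noise that hides the state of the sender. To use this noise, we measure the information about the initial condition that is held by a finite set of neurons. The set gains information when one of its inputs spikes, and loses information when one of its members is reset.

Our first result concerns nearest-neighbor interactions on $\Z$. By comparing the gain and the loss due to the same neuron, we prove exponential ergodicity for
\[
\delta>\frac{\sqrt2-1}{2},\qquad\text{that is,}\qquad \frac{\beta^*}{\beta_*}<3+2\sqrt2\approx5.83
\]
(Theorem \ref{th:Z}). The explicit condition $\delta>1$ of \cite{Gon,GM} means $\beta^*/\beta_*<2$, and known bounds for contact processes show that the clan can survive once $\beta^*/\beta_*>3.18$ (Remark \ref{rem:deltac}).

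Next we allow any graph with at most $\Delta$ inputs per neuron. We show that the growth rate $\beta^*-\beta_*$ of the clan may be replaced by $(\sqrt{\beta^*}-\sqrt{\beta_*})^2$. This gives ergodicity for $\delta>\delta_c/(1+2\sqrt{\delta_c})$, where $\delta_c$ is the critical value of the graph, and in particular for $\delta\ge\sqrt\Delta/2$ (Theorem \ref{th:general} and Corollary \ref{cor:degree}). The order $\sqrt\Delta$ is the true one: for $c<1/\sqrt8$ and large $\Delta$, we construct an inhibitory network on a tree with $\delta=c\sqrt\Delta$ and two invariant measures (Theorem \ref{th:tree}).

Finally, we show that perfect simulation remains possible under these ergodicity conditions, even when the clan is infinite (Theorem \ref{th:perfect}). The algorithm stops almost surely, but we give no bound on its mean running time. We also leave open the exact constant in front of $\sqrt\Delta$, and whether nearest-neighbor networks on $\Z$ are ergodic for every $\delta>0$.

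Several ideas come from elsewhere. Evans and Schulman \cite{ES1} showed that in a noisy circuit information decays faster than a coupling argument suggests. Polyanskiy and Wu \cite{PW} expressed this as a percolation bound, and Abbe and Boix-Adser\`a \cite{AB} proved a percolation bound for the $\chi^2$-information, which is the quantity we use. Theorem \ref{th:general} is a continuous-time analogue of these bounds. Differential inequalities indexed by finite sets are solved by means of a set-valued Markov chain in Lacker et al.\ \cite{LYZ}. Information methods for ergodicity go back to Dawson \cite{Daw}, and the control of a boundary flux by a dissipation to Holley and Stroock \cite{HS}. Marcovici and Taati \cite{MT} recently used entropy contraction for particle systems with a stationary product measure; here nothing is known in advance about the stationary law.

Section 2 contains the construction of the network and of the clan. In Section 3 we prove the information inequality, deduce the ergodicity conditions and give the example on the tree. Section 4 deals with perfect simulation.

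\section{The model}

\subsection{Description of the model}\label{sec:model}
Let $V$ be a countable set of neurons, and let $X_t^i\in\R_+$ be the state of neuron $i$ at time $t$. Between spikes, $X^i$ follows the flow $\varphi^i_t$ of $\dot x=-\alpha_i(x)$, stopped at $0$, where $\alpha_i$ is continuous on $\R_+$ and positive on $(0,\infty)$. Neuron $i$ spikes at rate $\beta_i(X^i_t)$, where $\beta_i$ is a Borel function. A spike of $i$ has two effects:
\begin{itemize}
\item $X^i$ is replaced by an independent variable with law $F^i$;
\item for each $j\ne i$, the weight $W_{i\to j}\ge0$ is added to $X^j$.
\end{itemize}
The set of inputs of $i$ is $\Vin{i}=\{j\neq i:W_{j\to i}\ne0\}$. For $A\subset V$ we write
\[
X^A_t=(X^i_t)_{i\in A},\qquad \partial A=\Big(\bigcup_{i\in A}\Vin{i}\Big)\setminus A .
\]
The following assumption is in force throughout the paper.

\begin{ass}\label{ass}
There are an integer $\Delta\ge1$ and constants $0<\beta_*<\beta^*<\infty$ such that $|\Vin{i}|\le\Delta$ and $\beta_*\le\beta_i\le\beta^*$ for all $i\in V$.
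\end{ass}

In the proofs we write $a=\beta_*$ and $b=\beta^*$.

Let $M^i$, $i\in V$, be independent Poisson measures on $\R\times\R_+\times\R_+$ with intensities $dt\,dr\,F^i(dy)$. A point $(t,r,y)$ of $M^i$ is a spike of $i$, with new state $y$, if its \emph{height} $r$ is at most $\beta_i(X^i_{t-})$. Points of height at most $b$ are called \emph{candidates}.

To construct the trajectories of a finite set $A$ during a time interval of length $t$, we use the following \emph{exploration}. Start with the set $A$ at the end of the interval and go backward in time. Whenever a neuron in the boundary $\partial$ of the current set has a candidate, add this neuron to the set. Let $\Gamma_t^A$ be the set reached at the beginning of the interval. A set of size $k$ grows at rate at most $b\Delta k$, so
\begin{equation}\label{eq:gamma}
\E|\Gamma^A_t|\le|A|e^{b\Delta t}.
\end{equation}
Going forward, we obtain the trajectories of $A$ from the initial states in $\Gamma^A_t$ by deciding finitely many candidates, all of which belong to neurons of $\Gamma^A_t$. This defines a Markov process on $\R_+^V$, with laws $\PP_x$ and semigroup $P_t$.

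Call a function \emph{local} if it depends on finitely many coordinates. The set $\Gamma^A_t$ does not depend on the initial condition. Hence, for bounded local $f$, the function $P_tf$ is a uniform limit of bounded local functions. If moreover $f$ and all $\beta_i$ are continuous, then $P_tf$ is continuous in the product topology. Indeed, the flows are continuous, and almost surely none of the finitely many heights equals the rate with which it is compared.

\begin{remark}
Theorems \ref{th:Z}, \ref{th:general} and \ref{th:perfect} use neither monotonicity of the rates nor the sign of the weights. Their proofs apply unchanged if each neuron has a standard Borel state space and a measurable flow, and if an incoming spike acts by a measurable map. This covers the Hawkes processes of \cite{GG,GM} under Assumption \ref{ass}. There the state of a neuron is the finite list of the origins and ages of the spikes it has received since its last reset.
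\end{remark}

\subsection{Clan of ancestors and ergodicity}
For $\rho>0$, the \emph{clan with ratio $\rho$} is the Markov chain $(C_t)$ on the finite subsets of $V$ with generator
\begin{equation}\label{eq:clan}
Q_\rho g(C)=\beta_*\sum_{j\in C}\big[g(C\setminus\{j\})-g(C)\big]+\frac{\beta_*}{\rho}\sum_{j\in\partial C}\big[g(C\cup\{j\})-g(C)\big].
\end{equation}
The clan of ancestors of \cite{Gon} corresponds to $\rho=\delta$. Put $S_t(A,\rho)=\PP(C_t\neq\emptyset\mid C_0=A)$. By the usual monotone coupling, this is nonincreasing in $\rho$. The critical value of the graph is
\[
\delta_c=\inf\{\rho>0:\ \lim_{t\to\infty}S_t(A,\rho)=0\text{ for all finite }A\}.
\]
Since $|\partial C|\le\Delta|C|$, the clan does not explode, and
\begin{equation}\label{eq:branch}
S_t(A,\rho)\le\E|C_t|\le|A|\,e^{-\beta_*(1-\Delta/\rho)t}.
\end{equation}
In particular $\delta_c\le\Delta$.

\begin{remark}\label{rem:deltac}
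Let $V=\Z$ and $\Vin{i}=\{i-1,i+1\}$. Up to a change of time unit, the clan is the threshold contact process with infection rate $1/\rho$. It dominates the basic contact process with rate $1/(2\rho)$ per neighbor, whose critical value is at most $2$ by Holley and Liggett \cite{HL}. Thus $\delta_c\ge1/4$. More is known, although we shall not need it. The threshold contact process survives at rate $2.18$ (Liggett \cite{Lig}), and its critical values for finite and for infinite initial sets agree (see \cite{BG,CS}). Hence $\delta_c\ge1/2.18>0.45$.
\end{remark}

We write $\|\mu-\nu\|=\sup_E|\mu(E)-\nu(E)|$ and, for finite $A$,
\[
d_t(A)=\sup_{x,x'\in\R_+^V}\big\|\PP_x(X^A_t\in\cdot)-\PP_{x'}(X^A_t\in\cdot)\big\|.
\]

\begin{definition}
The network is \emph{ergodic} if $d_t(A)\to0$ as $t\to\infty$, for every finite $A$.
\end{definition}

\begin{proposition}\label{prop:inv}
An ergodic network has a unique invariant probability measure $\pi$. Its marginals satisfy $\|\PP_x(X^A_t\in\cdot)-\pi_A\|\le d_t(A)$ for all $x$, $t$ and finite $A$.
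\end{proposition}

\begin{proof}
Under any initial condition, the law of $X^A_{t+s}$ is a mixture of the laws $\PP_x(X^A_t\in\cdot)$, so it is within $d_t(A)$ of each of them. These laws therefore converge to a limit $\pi_A$ which does not depend on $x$, with the stated bound. The $\pi_A$ are consistent and define $\pi$. For bounded local $f$ we have $P_tf\to\pi(f)$ uniformly, so no other measure can be invariant. This convergence extends to uniform limits of bounded local functions, such as $P_sf$. Hence $\pi(P_sf)=\lim_tP_{t+s}f=\pi(f)$.
\end{proof}

\section{Information inequality and ergodicity conditions}

Two constants will appear:
\[
\eta=\big(\sqrt{\beta^*}-\sqrt{\beta_*}\big)^2,\qquad
\kappa=\frac{(\beta^*-\beta_*)^2}{4\beta_*\beta^*}=\frac1{4\delta(1+\delta)}.
\]

\subsection{Information inequality}
Fix two configurations $x,x'$. Let $U$ be uniform on $\{-1,1\}$ and independent of the Poisson measures. Start the network from $x$ if $U=1$ and from $x'$ if $U=-1$. For finite $A$, put
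\[
m^A_t=\E[U\mid X^A_t],\qquad L_t(A)=\E\big[(m^A_t)^2\big]=1-\E\big[(U-m^A_t)^2\big].
\]
Then $0\le L_t\le1$ and $L_t(\emptyset)=0$. If $p$ and $p'$ are densities of the two laws of $X_t^A$, then $m^A_t$ is $(p-p')/(p+p')$ evaluated at $X^A_t$. Therefore
\begin{equation}\label{eq:tv}
\big\|\PP_x(X^A_t\in\cdot)-\PP_{x'}(X^A_t\in\cdot)\big\|=\E|m^A_t|\le\sqrt{L_t(A)} .
\end{equation}

For $s\ge0$, let $\lambda^j_{t,s}=\beta_j(\varphi^j_s(X^j_t))\in[a,b]$. This is the rate of $j$ at time $t+s$ if no spike has affected $j$ since time $t$. For $j\notin A$, write $Z=m_t^{A\cup\{j\}}-m^A_t$ and define
\begin{align*}
D_t(A,j)&=\E[Z^2]=L_t(A\cup\{j\})-L_t(A),\\
T_{t,s}(A,j)&=\sup_g\E\big[\lambda^j_{t,s}\,(2gZ-g^2)\big],\\
R_{t,s}(A,j)&=\inf_g\E\big[\lambda^j_{t,s}\,(Z-g)^2\big],
\end{align*}
where $g$ runs over the square integrable $\sigma(X^A_t)$-measurable variables. A countable dense family of $g$ suffices, so $T$ and $R$ are Borel functions of $s$. We shall see that $T$ bounds the information that the spikes of $j$ bring to $A$, and that $R$ is a lower bound for the information that the same spikes erase from $A\cup\{j\}$.

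\begin{lemma}\label{lem:TR}
For all $t,s\ge0$, finite $A$ and $j\notin A$, we have
\[
0\le T\le\eta D,\qquad \beta_*D\le R\le\beta^*D,\qquad T\le\kappa R .
\]
\end{lemma}

\begin{proof}
Write $\lambda=\lambda^j_{t,s}$. By definition $T+R=\E[\lambda Z^2]$. The choice $g=0$ gives $T\ge0$ and $R\le bD$. Every admissible $g$ satisfies $\E[gZ]=0$, so $\E[\lambda(Z-g)^2]\ge a\E[(Z-g)^2]\ge aD$. For the same reason, for every constant $c$,
\[
\E[\lambda(2gZ-g^2)]=\E[2(\lambda-c)gZ-\lambda g^2]\le\E\Big[\frac{(\lambda-c)^2}{\lambda}Z^2\Big].
\]
With $c=\sqrt{ab}$ we have $|\sqrt\lambda-c/\sqrt\lambda|\le\sqrt b-\sqrt a$ on $[a,b]$, whence $T\le\eta D$. With $c=2ab/(a+b)$ we have $|1-c/\lambda|\le(b-a)/(b+a)$ on $[a,b]$, whence
\[
T\le\Big(\frac{b-a}{b+a}\Big)^2(T+R).
\]
This rearranges to $T\le\kappa R$.
\end{proof}

\begin{proposition}\label{prop:step}
Let $A$ be finite, $B=A\cup\partial A$ and $n_A=|B\cup\partial B|$. For all $t\ge0$ and $h>0$,
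\begin{multline}\label{eq:step}
L_{t+h}(A)\le L_t(A)+\int_0^h\Big(\sum_{j\in\partial A}T_{t,s}(A,j)-\sum_{j\in A}R_{t,s}(A\setminus\{j\},j)\Big)ds\\
+8(\beta^*n_Ah)^2 .
\end{multline}
\end{proposition}

\begin{proof}
Put $\theta=bn_Ah$. If $\theta>1/2$, the right side is at least $8\theta^2-\theta>1$, because $R\le b$. So we may assume $\theta\le1/2$.

Write $m=m^A_t$, and $m^A_{t+h}=f(X^A_{t+h})$ with $f$ Borel and $|f|\le1$. Let $g_0$ be the value that $f(X^A_{t+h})$ takes if no neuron of $B$ spikes during $(t,t+h]$. It is a function of $X^A_t$. For $j\in B$, let $g_{j,s,y}$ be the value that it takes if the only such spike is a spike of $j$ at time $t+s$, with new state $y$. Since this spike resets $j$,
\begin{equation}\label{eq:reset}
g_{j,s,y}\text{ is a function of }X_t^{A\setminus\{j\}} .
\end{equation}
Set $\ell_0=(U-g_0)^2$ and $\ell_{j,s,y}=(U-g_{j,s,y})^2$, which lie in $[0,4]$. Set also
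\[
H=\sum_{j\in B}\int_0^h\lambda^j_{t,s}\,ds\le\theta .
\]

The candidates of $B\cup\partial B$ during $(t,t+h]$ form a Poisson process of total mass $\theta$, independent of $(U,X_t)$. If there is none, $B$ has no spike. If there is exactly one, say the point $(t+s,r,y)$ of $M^j$, then $B$ has a spike if and only if $j\in B$ and $r\le\lambda^j_{t,s}$. We keep only these two cases in $1-L_{t+h}(A)=\E[(U-f(X^A_{t+h}))^2]$ and obtain
\[
1-L_{t+h}(A)\ge e^{-\theta}\,\E\Big[(1+\theta)\ell_0+\sum_{j\in B}\int_0^h\!\!\int\lambda^j_{t,s}(\ell_{j,s,y}-\ell_0)\,F^j(dy)\,ds\Big].
\]
Now $1-e^{-\theta}(1+\theta)\le\theta^2/2$ and $1-e^{-\theta}\le\theta$, and the sum over $j$ is at most $4\theta$ in absolute value. Hence
\begin{equation}\label{eq:first}
1-L_{t+h}(A)\ge\E[(1-H)\ell_0]+\sum_{j\in B}\int_0^h\!\!\int\E[\lambda^j_{t,s}\ell_{j,s,y}]\,F^j(dy)\,ds-6\theta^2 .
\end{equation}
The variable $e=g_0-m$ is a function of $X^A_t$, so $\E[(U-m)e]=0$. Using $1-H\ge1/2$, we get
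\begin{align*}
\E\big[(1-H)(\ell_0-(U-m)^2)\big]&=\E\big[2H(U-m)e+(1-H)e^2\big]\\
&\ge-2\E[H^2(U-m)^2]\ge-2\theta^2 .
\end{align*}
We insert this in \eqref{eq:first} and use $\E[(U-m)^2]=1-L_t(A)$. This gives
\[
L_{t+h}(A)\le L_t(A)-\sum_{j\in B}\int_0^h\!\!\int J_{j,s,y}\,F^j(dy)\,ds+8\theta^2,
\]
where $J_{j,s,y}=\E\big[\lambda^j_{t,s}\big((U-g_{j,s,y})^2-(U-m)^2\big)\big]$.

If $j\in A$, then $\lambda^j_{t,s}$, $m$ and $g_{j,s,y}$ are functions of $X^A_t$. By \eqref{eq:reset}, the variable $g_{j,s,y}-m_t^{A\setminus\{j\}}$ is admissible in the definition of $R_{t,s}(A\setminus\{j\},j)$. Therefore
\[
J_{j,s,y}=\E\big[\lambda^j_{t,s}(m-g_{j,s,y})^2\big]\ge R_{t,s}(A\setminus\{j\},j).
\]
If $j\in\partial A$, then $g=g_{j,s,y}-m$ is a function of $X^A_t$. Conditioning on $X_t^{A\cup\{j\}}$ gives
\[
J_{j,s,y}=\E\big[\lambda^j_{t,s}\big(g^2-2g\,(m_t^{A\cup\{j\}}-m)\big)\big]\ge-T_{t,s}(A,j).
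\]
This proves \eqref{eq:step}.
\end{proof}

\subsection{Nearest-neighbor interactions}

\begin{theorem}\label{th:Z}
Suppose that Assumption \ref{ass} holds, that $V=\Z$ and that $\Vin{i}\subset\{i-1,i+1\}$ for all $i$. If
\[
\delta>\frac{\sqrt2-1}{2},
\]
or equivalently $\kappa<1$, then the network is ergodic. For every finite interval $A$ and every $t\ge0$,
\[
d_t(A)\le\frac{2^{(|A|+1)/2}}{1-\kappa}\exp\Big(-\frac{\beta_*(1-\kappa)^3}{16}\,t\Big).
\]
\end{theorem}

The parameters may vary from one neuron to the next. By Remark \ref{rem:deltac}, the theorem covers an interval of values of $\delta$ below $\delta_c$.

\begin{proof}
After relabeling the neurons we may assume $0\in A$. For $k,l\ge0$, let $I_{k,l}=\{-k,\dots,l\}$. Put $z=(1+\kappa)/2$, so that $\kappa<z<1$ and $z\ge1/2$. Define
\begin{align*}
\Phi_t&=\sum_{k,l\ge0}z^{k+l}L_t(I_{k,l}),\\
\Sigma_t&=L_t(\{0\})+\sum_{k,l\ge0}z^{k+l}\big[D_t(I_{k,l},-k-1)+D_t(I_{k,l},l+1)\big].
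\end{align*}
We can build $I_{k,l}$ from $\{0\}$ by extending first to the left and then to the right, so
\[
L_t(I_{k,l})=L_t(\{0\})+\sum_{k'<k}D_t(I_{k',0},-k'-1)+\sum_{l'<l}D_t(I_{k,l'},l'+1).
\]
Multiplying by $z^{k+l}$ and summing over $k$ and $l$, we find
\begin{equation}\label{eq:poincare}
\Phi_t\le(1-z)^{-2}\,\Sigma_t .
\end{equation}

Now apply Proposition \ref{prop:step} to $I_{k,l}$. Since $T\ge0$, we may include the terms $T$ of both $j=-k-1$ and $j=l+1$. Since $R\ge0$, we may keep only the following terms $R$: that of $j=-k$ if $k\ge1$, that of $j=l$ if $l\ge1$, and that of $j=0$ if $k=l=0$. Multiply by $z^{k+l}$ and sum. All series converge absolutely, because $T$ and $R$ are bounded and $n_{I_{k,l}}\le k+l+5$.

For $j\in\{-k-1,l+1\}$, the gain $T_{t,s}(I_{k,l},j)$ appears with weight $z^{k+l}$. The loss $R_{t,s}(I_{k,l},j)$ comes from the interval $I_{k,l}\cup\{j\}$, so it appears with weight $z^{k+l+1}$. By Lemma \ref{lem:TR},
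\[
T-zR\le-(z-\kappa)R\le-a(z-\kappa)D .
\]
The only remaining term is $-R_{t,s}(\emptyset,0)\le-aL_t(\{0\})$. Hence, for a constant $K$ which does not depend on $t$ or $h$,
\[
\Phi_{t+h}\le\Phi_t-a(z-\kappa)h\,\Sigma_t+Kh^2\le(1-\nu h)\Phi_t+Kh^2 .
\]
The second inequality uses \eqref{eq:poincare}, with $\nu=a(z-\kappa)(1-z)^2=a(1-\kappa)^3/8$. Iterate $n$ times with $h=t/n$ and let $n\to\infty$. This gives $\Phi_t\le e^{-\nu t}\Phi_0\le e^{-\nu t}(1-z)^{-2}$. Therefore
\[
L_t(A)\le z^{-(|A|-1)}\Phi_t\le2^{|A|+1}(1-\kappa)^{-2}e^{-\nu t}.
\]
The bound does not depend on $x,x'$, and \eqref{eq:tv} concludes the proof.
\end{proof}

\subsection{General interaction graphs}

\begin{theorem}\label{th:general}
Suppose that Assumption \ref{ass} holds, and put
\[
\hat\delta=\frac{\beta_*}{\eta}=\delta\big(\sqrt\delta+\sqrt{1+\delta}\big)^2 .
\]
Then $d_t(A)^2\le S_t(A,\hat\delta)$ for every finite $A$ and every $t\ge0$. In particular, the network is ergodic if
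\[
\delta>\frac{\delta_c}{1+2\sqrt{\delta_c}} .
\]
\end{theorem}

\begin{proof}
Proposition \ref{prop:step} and the bounds $T\le\eta D$ and $R\ge aD$ give, for all finite $C$,
\[
L_{t+h}(C)\le L_t(C)+h\,Q_{\hat\delta}L_t(C)+8(bn_Ch)^2 .
\]
Fix a finite set $\Lambda\supset A$. Consider the finite Markov chain which follows the clan with ratio $\hat\delta$ as long as it is contained in $\Lambda$, and jumps to an absorbing state $\dagger$ when it leaves $\Lambda$. Let $Q$ be its generator, and put $L_t(\dagger)=1$. Since $L_t\le1$, we have
\[
L_{t+h}\le(\mathrm{Id}+hQ)L_t+K_\Lambda h^2
\]
on the state space of this chain, for some constant $K_\Lambda$. The matrix $\mathrm{Id}+hQ$ is stochastic for small $h$. Iterating with $h=t/n$ and letting $n\to\infty$, we get $L_t\le e^{tQ}L_0$. As $L_0\le1$ and $L_0(\emptyset)=0$,
\begin{equation}\label{eq:trunc}
L_t(A)\le1-e^{tQ}(A,\emptyset)\le S_t(A,\hat\delta)+\PP(\text{the clan leaves $\Lambda$ by time $t$}).
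\end{equation}
The last probability tends to $0$ as $\Lambda\uparrow V$, because the clan does not explode. With \eqref{eq:tv}, this proves the bound on $d_t(A)$. The network is thus ergodic if $\hat\delta>\delta_c$. The map $\delta\mapsto\hat\delta$ is increasing, and its inverse is $\rho\mapsto\rho/(1+2\sqrt\rho)$.
\end{proof}

Combining this theorem with \eqref{eq:branch}, we obtain an explicit condition.

\begin{corollary}\label{cor:degree}
Suppose that Assumption \ref{ass} holds and that $\delta>\Delta/(1+2\sqrt\Delta)$, which is the case if $\delta\ge\sqrt\Delta/2$. Then $\beta_*>\Delta\eta$, and for every finite $A$,
\[
d_t(A)\le\sqrt{|A|}\;e^{-(\beta_*-\Delta\eta)t/2}.
\]
\end{corollary}

\begin{example}[Cubic lattice]
Consider nearest-neighbor interactions on $\Z^d$. By Xue \cite{Xue}, the critical rate of the threshold contact process is equivalent to $1/(2d)$ as $d\to\infty$. As in Remark \ref{rem:deltac}, this means that $\delta_c\sim2d$. Corollary \ref{cor:degree} gives ergodicity as soon as $\delta\ge\sqrt{d/2}$.
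\end{example}

\subsection{Optimality of the order $\sqrt\Delta$}
In the next example, each neuron compares the number of spikes it has received with its typical value. It acts like a majority gate in a noisy formula (see \cite{ES2}), with the sign reversed by the inhibition.

\begin{theorem}\label{th:tree}
Let $0<c<1/\sqrt8$. For every large enough $\Delta$, there is a network on a tree which satisfies Assumption \ref{ass} with $\delta=c\sqrt\Delta$ and has at least two invariant probability measures. Each of its neurons has $\Delta$ inputs of weight $1$. All neurons have the same drift, the same reset law and the same continuous nonincreasing rate function.
\end{theorem}

Thus the infimum of the values of $\delta$ which force ergodicity of all networks with at most $\Delta$ inputs per neuron lies between $(1/\sqrt8-o(1))\sqrt\Delta$ and $\sqrt\Delta/2$.

\begin{proof}
Let $V$ be the tree with root $o$ in which every vertex has $\Delta$ children. The inputs of a neuron are its children, each with weight $1$. Put
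\[
\varepsilon=\frac1{c\sqrt\Delta},\qquad v=\Delta\Big(1+\frac\varepsilon2\Big),\qquad y_0=\Delta^2,\qquad\psi(w)=\max(-1,\min(1,-w)).
\]
Let $F$ be the point mass at $y_0$, and let
\[
\alpha(x)=v\min(x,1),\qquad\beta(x)=1+\frac\varepsilon2\big(1+\psi(x-y_0)\big).
\]
Then $a=1$, $b=1+\varepsilon$ and $\delta=c\sqrt\Delta$.

\emph{Step 1: truncated networks.} In the $n$-th truncated network, the neurons of generation at least $n$ are given the constant rate $b$, so that they spike at all their candidates. Every neuron is reset at each of its points of height at most $1$. Its trajectory on $\R$ is therefore determined by its own Poisson measure and by the spikes of its children. Proceeding toward the root, we obtain a stationary version of the truncated network. Let $\pi_n$ be its law at time $0$, which is invariant for the truncated semigroup $P^{(n)}_t$.

In this version, the spike trains of the children of a neuron $i$ are stationary, independent, identically distributed and independent of $M^i$. Write the mean spiking rate in generation $k$ as $1+\varepsilon(1+u_k)/2$, with $u_k\in[-1,1]$. Then $u_n=1$, and $u_k=\E\psi(X^i_0-y_0)$ for $i$ in generation $k<n$.

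\emph{Step 2: a recursion.} We claim that, as $\Delta\to\infty$ and uniformly in $n$ and $k<n$,
\begin{equation}\label{eq:rec}
u_k=-G(u_{k+1})+o(1),\qquad G(u)=\frac{u}{\sqrt{u^2+8c^2}} .
\end{equation}
By compactness, it is enough to prove that $u_k\to-G(u)$ along any sequence of triples $(\Delta,n,k)$ with $\Delta\to\infty$ and $u_{k+1}\to u$.

Take $i$ in generation $k$. Let $-\tau$ be the last time before $0$ at which $M^i$ has a point of height at most $1$. Then $\tau$ is exponential with mean $1$ and independent of the spikes of the children. Let $N$ be the number of these spikes in $(-\tau,0]$. With probability tending to $1$, neuron $i$ has no candidate in $(-\tau,0]$ and $v\tau\le y_0-1$. On this event its state stays in $[1,\infty)$, where the drift is constant, so
\[
X^i_0-y_0=N-v\tau .
\]
Write $N=N'+N''$, where $N'$ counts the spikes of height at most $1$, and condition on $\tau$. Then $N'$ is Poisson with mean $\Delta\tau$. The variable $N''$ is a sum of $\Delta$ independent terms. Each has mean $\varepsilon\tau(1+u_{k+1})/2$ and is bounded by a Poisson variable of mean $\varepsilon\tau$. The conditional variance of $N''$ is thus at most $\Delta(\varepsilon\tau+\varepsilon^2\tau^2)=o(\Delta)$. It follows that
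\[
\frac{N-v\tau}{\sqrt\Delta}-\frac{N'-\Delta\tau}{\sqrt\Delta}-\frac{u_{k+1}\tau}{2c}\longrightarrow0\quad\text{in probability.}
\]
By the central limit theorem, $(X^i_0-y_0)/\sqrt\Delta$ converges in law to $\xi=\sqrt\tau\,\mathcal N+\mu\tau$, where $\mu=u/(2c)$ and $\mathcal N$ is standard normal and independent of $\tau$. The characteristic function of $\xi$ is $\zeta\mapsto(1-\mathrm i\mu\zeta+\zeta^2/2)^{-1}$, so $\xi$ has density
\[
w\longmapsto\frac{\exp\big(\mu w-|w|\sqrt{\mu^2+2}\big)}{\sqrt{\mu^2+2}} .
\]
Since $\xi$ has no atom at $0$ and $\psi(w)=-\operatorname{sign}w$ for $|w|\ge1$, we get
\[
u_k\longrightarrow-\E[\operatorname{sign}\xi]=-\frac{\mu}{\sqrt{\mu^2+2}}=-G(u).
\]
This proves \eqref{eq:rec}.

Choose $u_*>0$ with $u_*^2+8c^2<1$, so that $G(u_*)>u_*$. Fix $\Delta$ so large that the error in \eqref{eq:rec} is at most $G(u_*)-u_*$. As $G$ is odd and increasing, downward induction from $u_n=1$ gives $(-1)^{n-k}u_k\ge u_*$ for all $k\le n$. In particular, for all $n\ge1$,
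\begin{equation}\label{eq:root}
(-1)^n\int\psi(x^o-y_0)\,\pi_n(dx)\ge u_* .
\end{equation}

\emph{Step 3: passage to the limit.} For every neuron $i$, with $N$ defined as above, we have $X^i_0\le y_0+N$. So the mean of $x^i$ under $\pi_n$ is at most $y_0+\Delta b$, and $(\pi_n)$ is tight. Let $\pi^+$ and $\pi^-$ be limit points along even and odd $n$. They are different by \eqref{eq:root}.

Let $f$ be a bounded continuous function of $x^A$, with $A$ finite. By the construction of Section \ref{sec:model}, $P_tf$ is continuous and
\[
\|P^{(n)}_tf-P_tf\|_\infty\le2\|f\|_\infty\,\PP(\Gamma^A_t\text{ meets a generation}\ge n)\longrightarrow0 .
\]
We may thus pass to the limit in $\pi_n(P^{(n)}_tf)=\pi_n(f)$. Both $\pi^+$ and $\pi^-$ are invariant.
\end{proof}

\section{Perfect simulation}

When $\delta<\delta_c$, the backward procedure of \cite{Gon} may run forever. We replace it by a procedure in which every exploration covers a bounded time interval. As in \cite{Gon}, an algorithm may compute with real numbers, evaluate the flows and the rates, and draw from the uniform law and from the laws $F^i$.

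\begin{theorem}\label{th:perfect}
Suppose that Assumption \ref{ass} holds. Suppose also that either the hypotheses of Theorem \ref{th:Z} are satisfied, or $\delta>\delta_c/(1+2\sqrt{\delta_c})$. Then, for every finite $A$, the algorithm below stops almost surely and its output has law $\pi_A$.
\end{theorem}

Call \emph{$q$-coin} a Bernoulli variable with parameter $q$. We use the following case of the theorem of Keane and O'Brien \cite{KO} on Bernoulli factories. \emph{If $f:[0,1]\to(0,1)$ is continuous, there is an algorithm which, given independent $q$-coins with unknown $q\in(0,1)$, stops almost surely and returns an $f(q)$-coin.} Such factories were used for stationary sampling in \cite{AGT,FH}. The next lemma combines them with a randomized telescoping sum, a device used for unbiased estimation by Glynn and Rhee \cite{GR}.

\begin{lemma}\label{lem:coin}
Let $\gamma\in(0,1/2)$ be known. Let $q,q_1,q_2,\dots\in[\gamma,1-\gamma]$ be unknown, with $|q_l-q|\le\gamma2^{-l-3}$. If independent $q_l$-coins are available for each $l$, then a $q$-coin can be produced in an almost surely finite number of steps.
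\end{lemma}

\begin{proof}
Let $f_0(w)=(w-\gamma/2)/(1-\gamma)$ on $[\gamma,1-\gamma]$, extended continuously by constants. For $l\ge1$, let $f_l(w)$ be $1/2+2^l(2w-1)/\gamma$, truncated to $[1/4,3/4]$. These functions are continuous with values in $(0,1)$.

Put $w_l=(q_{l+1}+1-q_l)/2$. We obtain a $w_l$-coin by a fair choice between a $q_{l+1}$-coin and the complement of a $q_l$-coin. Since $|2w_l-1|=|q_{l+1}-q_l|\le\gamma2^{-l-2}$, the truncation has no effect on $f_l(w_l)$. Return an $f_0(q_1)$-coin with probability $1-\gamma$, and an $f_l(w_l)$-coin with probability $\gamma2^{-l}$, $l\ge1$. The result has mean
\[
q_1-\frac\gamma2+\sum_{l\ge1}\big(\gamma2^{-l-1}+q_{l+1}-q_l\big)=q. \qedhere
\]
\end{proof}

We now reduce the problem to sampling finitely many bits. Under the hypotheses of Theorem \ref{th:perfect} the network is ergodic. By Kolmogorov's extension theorem it has a stationary version $(X_t)_{t\in\R}$ driven by the measures $M^i$, in which $X_{-n}$ has law $\pi$ and is independent of the points after time $-n$, for every integer $n$.

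Let $B=A\cup\partial A$. In this section a point is \emph{sure} if its height is at most $a/2$, and \emph{uncertain} if its height is in $(a/2,2b]$. These margins will keep the acceptance probabilities away from $0$ and $1$. Let $n\ge1$ be the smallest integer such that every neuron of $A$ has a sure point in $(-n,0]$. Let $\omega$ consist of $n$ and of the list of the sure and uncertain points of $B$ in $(-n,0]$. The list records the neuron, the time, the mark $y$ and the type of each point, but not its height. Let $K$ be the number of uncertain points in $\omega$. Let $\sigma\in\{0,1\}^K$ indicate, in chronological order, which of them are spikes.

Given $\omega$, the heights of the uncertain points are independent and uniform on $(a/2,2b]$. They are independent of $X_{-n}$, which has law $\pi$, and of the points of $V\setminus B$ in $(-n,0]$, whose law is unchanged. Let $p$ be the conditional law of $\sigma$ given $\omega$. Let $p_t$ be the law obtained instead when $X_{-n}$ has law $\PP_{\mathbf 0}(X_t\in\cdot)$, where $\mathbf 0$ is the zero configuration.

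We can sample from $p_t$ in finitely many steps. Run the exploration of Section \ref{sec:model} from $B$ over $(-n-t,0]$, using the points of $\omega$ for $B$ on $(-n,0]$, with fresh heights, and fresh Poisson points elsewhere. Then compute forward from $\mathbf 0$.

\medskip
\noindent\textbf{Algorithm}
\begin{enumerate}
\item Generate $\omega$, one unit of time after another, going backward from $0$. Put $\gamma=a/(4b)$.
\item For $k=1,\dots,K$, having drawn $\sigma_1,\dots,\sigma_{k-1}$, draw $\sigma_k$ by the procedure of Lemma \ref{lem:coin}. When this procedure asks for a $q_l$-coin:
\begin{itemize}
\item[--] find a time $t_l$, depending only on $l$ and $\omega$, such that $\|p_{t_l}-p\|\le\gamma^{K+1}2^{-l-4}$;
\item[--] draw independent samples from $p_{t_l}$ until one begins with $\sigma_1,\dots,\sigma_{k-1}$, and use its $k$-th bit.
\end{itemize}
\item For each $i\in A$, start from the mark of one of its sure points. Apply the flow and the later spikes of $i$ and of its inputs, as given by $(\omega,\sigma)$, up to time $0$. Return the resulting states.
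\end{enumerate}

\begin{proof}[Proof of Theorem \ref{th:perfect}]
Step (1) is almost surely finite. In the stationary network, the computation of step (3) gives $X^A_0$. It remains to show that step (2) stops and produces a sample from $p$.

We first explain how to find $t_l$. The set $\Gamma^B_n$ explored during $(-n,0]$ is determined by the candidates of neurons outside $B$, so it still satisfies \eqref{eq:gamma} given $\omega$. Let $\Lambda$ be the finite set obtained from $B$ by applying $C\mapsto C\cup\partial C$ exactly $N$ times. If $|\Gamma^B_n|\le N$, then $\Gamma^B_n\subset\Lambda$. By Proposition \ref{prop:inv}, the two initial conditions at time $-n$ which define $p$ and $p_t$ can be coupled so as to agree on $\Lambda$ with probability at least $1-d_t(\Lambda)$. Using the same points and heights afterwards, we obtain
\[
\|p_t-p\|\le\frac{|B|e^{b\Delta n}}{N}+d_t(\Lambda).
\]
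Choose $N$ to make the first term small, and then $t$ to make the second one small. Under the hypotheses of Theorem \ref{th:Z}, that theorem gives $t$ explicitly, when applied to an interval containing $\Lambda$. In the other case, the middle term of \eqref{eq:trunc} bounds $d_t(\Lambda)^2$ by a transition probability of a finite Markov chain. The infimum of these bounds, over integer times and finite truncation sets, is $0$. A finite search therefore finds a suitable $t$.

Next, the height of the $k$-th uncertain point is independent of the trajectory before the time of that point. Given this trajectory, the point is a spike with probability $(\beta-a/2)/(2b-a/2)$ for some $\beta\in[a,b]$, a number which lies in $[\gamma,1/2]$. Hence, under $p$ and under every $p_t$, the conditional probability that $\sigma_k=1$ given the previous bits lies in $[\gamma,1-\gamma]$. In particular, every initial string of bits has probability at least $\gamma^K$. The rejection sampling in step (2) thus stops almost surely.

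Finally, let $q$ and $q_l$ be the conditional probabilities that $\sigma_k=1$ given the bits already drawn, under $p$ and under $p_{t_l}$. Then
\[
|q_l-q|\le2\gamma^{-K}\|p_{t_l}-p\|\le\gamma2^{-l-3}.
\]
By Lemma \ref{lem:coin}, each $\sigma_k$ is drawn in finitely many steps with its exact conditional law under $p$. So $\sigma$ has law $p$, and the output has law $\pi_A$.
\end{proof}

\end{document}
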